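\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\can}{\operatorname{can}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\zb}{\bar z}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Exact dispatch of several lossy energy storages\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One storage device can be scheduled exactly and quickly by propagating its value
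function. With several lossy devices that function becomes expensive to carry,
and the exact optimum can have as many digits as the horizon has hours. We prove
that neither obstacle is intrinsic. For any fixed number of storages on a
transport network of fixed size, with arbitrary time-varying efficiencies,
self-discharge, line losses and convex piecewise-linear supply costs, a
deterministic algorithm returns the \emph{exact} optimal cost in
$L\log^{O(1)}L$ \emph{bit} operations, where $L$ is the length of the input. Any
one decision, water value or capacity marginal is returned exactly within the
same bound. The theorem holds on every lossy network of bounded treewidth and
includes generalised maximum flow. To our knowledge the best earlier bound was
quadratic, even with unit-cost arithmetic. No genericity or conditioning is
assumed. The proof rests on a local form of rigidity: however many pieces the
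value function of a block of hours has, only boundedly many meet at a point.
Each block is solved to a precision set by its own length, and then hands a
bounded number of exact cuts to the block above it.
\end{abstract}

\section{Introduction}

Take a few storage devices on a small grid, each with its own efficiencies, and
ask for their cheapest operation over $T$ hours of known demand and prices. For
one device, exact dynamic programming takes $O(T\log T)$ arithmetic
operations~\cite{TsengLuo}. Girard~\cite{Girard} asks how much of this survives
when the state is widened. For two co-located devices he proves that the
breaklines of the conjugate value function keep fixed directions, but his hourly
step pays a face count quadratic in the number of distinct prices. For three
devices with distinct losses, or for devices at different buses, he falls back
on coordination schemes. His measurements single out the dimension of the state
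as the boundary between fast and slow.

Losses raise a second obstacle. A store that starts with one unit, keeps two
thirds of its content every hour and can sell only at the end earns a multiple
of $(2/3)^T$. An exact answer therefore has $\Theta(T)$ digits, and a method that
gains a few digits per pass over the horizon needs quadratic time.

We remove both obstacles. The reason this is possible is that most of the
horizon does not need most of the digits. A block of $n$ consecutive hours is
described by $\tO(n)$ bits. Once its boundary state is within $2^{-\tO(n)}$ of
several facets of its value function, those facets meet exactly, and in a lossy
network only boundedly many facets can meet. From then on the block can be
represented by a few exact inequalities, and its interior need not be refined.
A balanced division of the horizon has $T/n$ blocks of each length $n$, so the
total number of digits to be computed is $\tO(T)$. The work lies in finding these
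digits, in an order that is not known in advance, at polylogarithmic cost each.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{An exact solver of nearly linear bit complexity}
(\cref{thm:main,cor:storage}) for lossy networks of bounded treewidth. The cost
is nearly linear in the horizon, the number of cost pieces and the length of the
numbers taken together, and so is optimal up to logarithmic factors.
\item \emph{Elimination with graded tolerances}
(\cref{sec:cuts,sec:solver}). Each block enforces its cuts only up to a tolerance
set by the size of its parent. Local rigidity (\cref{prop:rigid}) then implies
that each block passes up $O(1)$ cuts during the entire run, all of them exact.
\item \emph{Centring in short arithmetic} (\cref{prop:centre}). A barrier method
is maintained on the tree of blocks with amortised polylogarithmic work per
step, although its linear algebra can be exponentially ill-conditioned.
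\end{enumerate}

\paragraph{Organisation.}
\emph{Part I} is geometric: \cref{sec:class} states the result,
\cref{sec:rigid} establishes local rigidity and \cref{sec:cuts} shows when a few
cuts describe a block exactly. \emph{Part II} is algorithmic: \cref{sec:solver}
gives the solver and \cref{sec:conclusion} concludes. The proofs are collected in
\cref{app:proofs}, and the centring structure is built in \cref{app:centre}.

\subsection{Related work and positioning}

\Cref{tab:positioning} compares the bounds on a common family of instances.

\begin{table}[t]
\centering
\caption{Work for an exact answer with a fixed number of storages and buses and
$O(T)$ input numbers of $O(\log T)$ bits. Approximate methods are run to
$\widetilde\Theta(T)$ digits.}
\label{tab:positioning}
\small
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
method & problem class & bound\\
\midrule
this paper & lossy networks, bounded treewidth & $\tO(T)$ bit operations\\
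Tseng--Luo~\cite{TsengLuo} & one storage & $O(T\log T)$ arithmetic operations\\
planar block~\cite{Girard} & two storages at one bus & $T$ passes over an
arrangement; returns whole value functions\\
Dong--Lee--Ye~\cite{DLY} & linear programs, bounded treewidth & $\tO(T^2)$
arithmetic operations, randomised\\
Jiang et al.~\cite{JKLS} & generalised flows & $\tO(T^{3/2})$ times a power of
the number of digits, randomised\\
Olver--V\'egh~\cite{OV} & generalised maximum flow & $\tO(T^3)$ arithmetic
operations\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Exact elimination.}
The scalar case is treated in~\cite{TsengLuo,Vidal,Girard}. For maximum flow
without losses, a subnetwork with few terminals has an exact description of
bounded size, which gives linear time at bounded treewidth~\cite{HKNR}. Prices
and losses destroy that description. Our substitute is a local one, suggested by
the rigidity theorems of~\cite{Girard}.

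\paragraph{Flows and structured linear programs.}
Ordinary minimum-cost flow with short integer data is solved exactly in almost
linear time~\cite{CKLPPS}, and now in nearly linear time~\cite{NearLinear};
there, integrality makes $O(\log T)$ digits enough. For generalised flows the
fast algorithms are approximate~\cite{JKLS,TwoSparse}, and the strongly
polynomial ones~\cite{OV,DKNOV} have cubic or larger bounds on our instances.
Strongly polynomial algorithms for all linear programs have recently been given,
with large exponents; see~\cite{LTF} and the work of OpenAI cited there. Almost
linear exact algorithms are known for bounded treedepth~\cite{CEHRW}, a class
that excludes long chains. The closest result is that of Dong, Lee and
Ye~\cite{DLY}, which covers more problems than ours. Its cost is the
\emph{product} of the size and the number of digits; ours is of the order of
their \emph{sum}.

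\paragraph{Borrowed tools.}
Passing cuts between blocks is nested Benders decomposition~\cite{Birge}.
Pushing inequalities towards an analytic centre goes back to the method of
centres and its cutting-plane variants~\cite{Renegar,AV}. We centre with the
$\ell_1$ steps and lazily updated weights of Chen et al.~\cite{CKLPPS}, applied on
the dual side so that tightening counts as progress, as in~\cite{Decremental}.
Working with leading digits and correcting at doubling precisions is the idea
behind fast continued fractions and relaxed multiplication~\cite{Schonhage,vdH};
limited-precision refinement for linear programs is studied in~\cite{GS}. The
structure of the circuits of a generalised network is classical.

\part{The value function near the optimum}

\section{Lossy storage networks}
\label{sec:class}

\subsection{Problem class}

We consider
\begin{equation}
J=\min\{c^\top x:\ Ax=0,\ \underline x\le x\le\overline x\},\qquad x\in\R^N,
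\label{eq:lp}
\end{equation}
with rational data, finite bounds $\underline x\le\overline x$ and $N\ge2$. It is
a \emph{lossy network} if every column has at most two nonzero entries once
$c^\top$ is appended to $A$ as one more row. Their signs and magnitudes are
arbitrary. The \emph{graph} of the network has the rows of $A$ as vertices, two
rows being adjacent when a column meets both. Let $L_e$ be
$\lceil\log_2N\rceil$ plus the binary length of the nonzero entries and bounds of
column $e$, and let $L=\sum_eL_e$.

Throughout, the treewidth is at most a fixed $w$. Constants may depend on $w$,
and $\tO$ hides a power of $\log L$ that may depend on $w$. We count bit
operations on a random-access machine, with fast integer multiplication and gcd.

\paragraph{Devices as columns.}
Use one balance row per bus and hour, and one per storage and hour. Charging,
discharging, carrying energy to the next hour, sending it along a line and
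converting it to another commodity each join two rows, with any efficiency. A
piece of a convex supply curve meets one row and has a cost. A demand, an inflow
or a prescribed initial or final level is a column with equal bounds. This
includes the co-located lossy block of~\cite{Girard} with any number of stores:
its hourly costs are non-decreasing, so separating charge from discharge does
not change its value. Generalised maximum flow is the case in which the source
row is deleted and the sink row is the objective.

\subsection{Main result}

An optimal dual solution of~\eqref{eq:lp} is a triple $(y,\mu^-,\mu^+)$ with
$\mu^\pm\ge0$, $c=A^\top y+\mu^--\mu^+$ and
$J=\underline x^\top\mu^--\overline x^\top\mu^+$.

\begin{theorem}[Exact solution in nearly linear time]
\label{thm:main}
For every fixed $w$, a deterministic algorithm decides whether a lossy network of
treewidth at most $w$ is feasible, and if so returns $J$ exactly, in $\tO(L)$ bit
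operations. The run also determines an optimal solution $x^\star$ and an optimal
dual solution $(y,\mu^-,\mu^+)$. Any one of their coordinates, and any sum
$\sum_{e\in S}\mu_e^+$, is then computed exactly in $\tO(L)$ bit operations.
\end{theorem}

\begin{corollary}[Any fixed number of storages]
\label{cor:storage}
Fix the numbers of storages and buses. The exact optimal operating cost between
any prescribed initial and final levels is computed in $\tO(L)$ bit operations.
So is an exact joint subgradient of that cost with respect to these levels and to
all energy and power capacities.
\end{corollary}

The corollary supplies an exact Benders cut for storage sizing. Printing every
coordinate of $x^\star$ as a fraction costs $\tO(NL)$. This cannot be improved in
general: the schedule in the introductory example has $\Theta(T^2)$ digits.

\subsection{What the class excludes}

A tariff on a column that already joins two rows creates a third nonzero entry.
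So do ramping limits, Kirchhoff's voltage law and the branching of a scenario
tree. These models are not covered. The algorithm returns a value and a
subgradient at a given state, and does not list the whole value function.

\section{Clusters and local rigidity}
\label{sec:rigid}

\subsection{The cluster tree}

Place the columns at the leaves of a rooted binary tree. A \emph{cluster} $C$ is
the set of columns below a node. Its \emph{boundary} consists of the cost row and
the rows of $A$ that meet columns both inside and outside $C$. For a storage
problem, one may think of dyadic intervals of hours.

For fixed $w$, a rooted binary tree decomposition of width at most $3w+2$ and
logarithmic depth can be found in linear time~\cite{Bodlaender,BH}. Assign each
column to a bag containing its rows, hang the columns of each bag below it on a
balanced tree, and make the result binary. We obtain a cluster tree of height
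$h=O(\log N)$ whose boundaries have at most $k=O(w)$ rows. Write $h_C$ for the
height of $C$ and $L_C=\sum_{e\in C}L_e$, so that $\sum_CL_C\le(h+1)L$.

The \emph{state} $q_C(x)$ of an internal cluster is the contribution of its
columns to its boundary rows. Let $X_C\subseteq\R^C$ be the subspace defined by
the rows of $A$ that meet only columns of $C$. For a leaf $e$, put $q_e(x)=x_e$
and $X_e=\R$. Define
\[
P_C=\{q_C(x):\ x\in X_C,\ \underline x\le x\le\overline x\text{ on }C\}.
\]
The lower boundary of this polytope in the cost coordinate is the value function
of the cluster. At the root, $P_\rt$ is the interval of feasible costs. We index
the children of a cluster by $1,2$. Then
\begin{equation}
P_C=\Pi_C\bigl((P_1\times P_2)\cap\ker E_C\bigr),
\label{eq:recursion}
\end{equation}
where the linear map $\Pi_C$ adds the children's contributions on the boundary of
$C$, and $E_C$ adds them on the rows first imposed at $C$.

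\subsection{Few facets meet at a point}

The polytopes need not have full dimension, so we fix a description that does
not depend on how they were obtained. For a nonempty polyhedron $Q$, let
$\can(Q)$ consist of the reduced row-echelon equations of its affine hull, each
written as two inequalities, and of one inequality per facet, with normal
parallel to the affine hull. All normals are scaled to $\|a\|_1=1$. Distances
between states are measured in the maximum norm. The description is \emph{local}:
if $Q$ and $Q'$ agree on an open ball, a member of $\can(Q)$ that is tight at a
point of $Q$ in that ball belongs to $\can(Q')$.

\begin{proposition}[Local rigidity]
\label{prop:rigid}
Let $P_C$ be nonempty. Every member of $\can(P_C)$ has $O(L_C)$ bits, and at most
$\rho=2^{3k^2}+2k$ members are tight at any one point of $P_C$.
\end{proposition}

The reason is that any feasible change splits into elementary transfers, each of
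which involves at most two boundary rows. The exchange rates of these transfers
may vary from point to point. Unlike the theorems of~\cite{Girard}, the statement
requires no global list of directions, and it holds for any number of devices
and any losses.

\section{Cuts with graded tolerances}
\label{sec:cuts}

The solver never forms $P_C$. It keeps a set $H_C$ of \emph{promoted}
inequalities for each cluster, initially empty, with the invariant
\begin{equation}
H_C\subseteq\can(P_C),\qquad|H_C|\le\rho.
\label{eq:invariant}
\end{equation}
Put $R_e=P_e$ for a leaf. For an internal cluster put
\[
R_C=\Pi_C\{(p_1,p_2)\in\ker E_C:\ p_1\text{ satisfies }H_1,\
p_2\text{ satisfies }H_2\}\ \supseteq\ P_C .
\]
A \emph{cut} of $C$ is a member of $\can(R_C)$ for the present or an earlier value
of $R_C$. The sets $H_C$ only grow. Under~\eqref{eq:invariant}, each cluster
therefore has $O(1)$ cuts in all. They have $O(L_C)$ bits and are computed by
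Fourier--Motzkin elimination in $\tO(L_C)$ bit operations.

All systems considered at $C$ below have $O(1)$ variables and coefficients of
$O(L_C)$ bits. We can thus take $\Lambda_C=2^{\kappa L_C}$, with an integer
$\kappa$ depending only on $w$, so that the following hold for them.
\begin{itemize}
\item[(A)] If the right-hand sides also have $O(L_C)$ bits, and some point
violates no inequality by more than $\Lambda_C^{-1}$, the system is feasible.
\item[(B)] If the system is feasible, with any right-hand sides, a point that
violates no inequality by more than $v$ is within $\Lambda_Cv$ of a solution.
\end{itemize}
Property (A) holds because an infeasible system has a Farkas certificate with
$O(1)$ terms of $O(L_C)$ bits. Property (B) is Hoffman's bound~\cite{Hoffman},
whose constant is controlled by the inverses of square
submatrices~\cite[Chapter~10]{Schrijver}. We also require
$\|\Pi_C\|\le\Lambda_C$ and $32m\le\Lambda_C$, where $m=O(N)$ bounds the number
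of inequalities the solver holds while~\eqref{eq:invariant} is in force.

Define a \emph{radius} $\tau_C$ and a \emph{tolerance} $\theta_C$ by
\[
\tau_C=\Lambda_C^{-8(h_C+1)},\qquad
\theta_D=\tau_C^2\ \text{ for a child $D$ of $C$},\qquad\theta_\rt=\tau_\rt^2 .
\]
Then $\theta_C\le\tau_C$ and, for a child $D$ of $C$,
\begin{equation}
\theta_D\le\Lambda_C^{-8}\tau_C,\qquad\tau_C\le\Lambda_C^{-8}\tau_D,\qquad
\sum_C\log(1/\theta_C)=O(h^2L).
\label{eq:scales}
\end{equation}
The last sum is the total number of digits the solver will compute.

Call $x\in\ker A$ \emph{admissible} if, for every $C$, the state $q_C=q_C(x)$
violates no cut of $C$ by more than $\theta_C$. Call $C$ \emph{settled} at $x$ if
every member of $\can(R_C)\setminus H_C$ has slack at least $\tau_C$ at $q_C$.

\begin{lemma}[Local exactness]
\label{lem:local}
Assume~\eqref{eq:invariant} and that all $R_D$ are nonempty. Let $x$ be
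admissible, and let all strict descendants of $C$ be settled. Let $\mathcal B_C$
be the open ball of radius $\Lambda_C^2\tau_C$ about $q_C$.
\begin{itemize}
\item[(i)] The state $q_C$ is within $\tau_C$ of $R_C$.
\item[(ii)] $R_C\cap\mathcal B_C=P_C\cap\mathcal B_C$.
\item[(iii)] Let $C$ be internal and $p\in R_C\cap\mathcal B_C$. Among the pairs
in $\ker E_C$ that satisfy $H_1,H_2$ and are mapped to $p$ by $\Pi_C$, let
$(p_1,p_2)$ be nearest to $(q_1,q_2)$. Then $p_j\in P_j\cap\mathcal B_j$ for
$j=1,2$.
\end{itemize}
\end{lemma}

An admissible point may violate a physical bound by far more than the precision
sought at the root. The lemma says that this does no harm: the promoted cuts
already enforce, at the finer tolerance of the parent, every consequence of that
bound which the parent can see.

\part{The solver}

\section{Finding the cuts}
\label{sec:solver}

\subsection{A centring structure}

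The solver holds inequalities $a_i\cdot q_{C(i)}(x)\le b_i$ on $x\in\ker A$. Each
has a slack $s_i(x)=b_i-a_i\cdot q_{C(i)}(x)$ and a positive \emph{weight}
$\zb_i$. Each cluster has a power of two $K_C=2^{O(L_C)}$, fixed in
\cref{lem:stable}. It exceeds by at least $1$ the norm of every point of $P_C$
and the modulus of every $\beta$ inserted at $C$. There are three operations.
\begin{itemize}
\item \textsc{Insert}$(C,a,\beta)$ adds $a\cdot q_C\le\beta+K_C$, with
\emph{target} $\beta$, and its \emph{twin} $-a\cdot q_C\le K_C$. Both get weight
$1/K_C$. The twin is never tightened.
\item \textsc{Tighten}$(i)$ lowers $b_i$ by the power of two in
$\bigl(1/(8\zb_i),1/(4\zb_i)\bigr]$, which is a \emph{full} tightening, or to its
target if that is nearer.
\item \textsc{Centre} changes the weights until there exist a \emph{witness}
$x\in\ker A$ and multipliers $z$ such that, for all $i$,
\begin{equation}
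\tfrac12\le\zb_is_i(x)\le2,\qquad\tfrac12\le z_i/\zb_i\le2,\qquad
\sum_jz_j\,a_j\cdot q_{C(j)}\equiv0\ \text{ on }\ker A .
\label{eq:centred}
\end{equation}
\end{itemize}
A cut $a\cdot q_C\le\beta$ is entered by \textsc{Insert}$(C,a,\beta+\theta_C)$.
The \emph{objective inequality} $q_\rt\le b$ is entered by
\textsc{Insert}$(\rt,1,0)$, with its target replaced by $-\infty$. A member of
$\can(R_C)\setminus H_C$ is \emph{ripe} when its weight is at least
$1/(4\tau_C)$. \Cref{alg:solver} reads only the weights and never computes a
witness.

\begin{algorithm}[t]
\caption{Exact solve with graded tolerances}
\label{alg:solver}
\begin{algorithmic}[1]
\State set all $H_C\gets\emptyset$; insert the cuts, leaves first, and the
objective inequality
\Loop
 \State \textsc{Centre}
 \If{some cut is above its target}
  \State \textsc{Tighten} it
 \ElsIf{some cut is ripe}
  \State choose one in a cluster $C$ of least height and add it to $H_C$
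  \If{$C$ is the root and the cut reads $-q_\rt\le\beta$}
   \State \Return $-\beta$
  \ElsIf{$C$ has a parent $C'$}
   \State recompute $R_{C'}$; report infeasibility if it is empty, else insert
   its new cuts
  \EndIf
 \Else
  \State \textsc{Tighten} the objective inequality
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Cost of centring]
\label{prop:centre}
The operations of \cref{alg:solver} can be implemented deterministically so that
the following hold while~\eqref{eq:invariant} is in force, for any polynomial
bound on the length of the run fixed in advance.
\begin{itemize}
\item[(i)] Whenever \textsc{Centre} returns, \eqref{eq:centred} holds for some $x$
and $z$.
\item[(ii)] Suppose that some $x^\circ\in\ker A$ has
$s_i(x^\circ)\ge\theta_{C(i)}$ for all $i$ at all times. Then there are
$O(h^2L)$ tightenings, and the run costs $\tO(L)$ bit operations.
\item[(iii)] In that case, after the last \textsc{Centre}, one witness $x$ is fixed
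for which any $q_C(x)$ can be computed exactly in $\tO(L)$ bit operations.
\end{itemize}
\end{proposition}

The structure performs an ascent on $\sum_i(\log z_i-b_iz_i)$. Centring steps and
tightenings both raise this function. The point $x^\circ$ caps the contribution
of an inequality at about $\log(1/\theta_{C(i)})$, so each inequality is charged
for the digits of its own cluster only. To keep the numbers short, each cluster
works in a basis adapted to its current weights. The details are in
\cref{app:centre}.

\subsection{Exactness and running time}

\begin{lemma}[Promotions are exact and few]
\label{lem:promote}
\Cref{alg:solver} maintains~\eqref{eq:invariant}. When a cut of $C$ is promoted,
\cref{lem:local} applies to $C$ at every witness, and the cut is tight at a point
of $P_C\cap\mathcal B_C$.
\end{lemma}

The point is that an inequality which is nearly tight at a centre is nearly tight
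on the whole feasible set, and that set only shrinks. All promoted cuts of a
cluster are thus nearly tight together. By (A) they meet exactly, and
\cref{prop:rigid} bounds their number.

\begin{lemma}[The optimum is never cut off]
\label{lem:safe}
If~\eqref{eq:lp} is feasible, every optimal solution $x^\circ$ satisfies the
hypothesis of \cref{prop:centre}(ii).
\end{lemma}

\begin{proof}[Proof of \cref{thm:main}]
If the algorithm returns a number, then by \cref{lem:promote} the interval $P_\rt$
is nonempty and that number is its lower end, which is $J$. If some $R_C$ is
empty, so is $P_C$, and the program is infeasible. On a feasible program,
\cref{lem:safe,prop:centre} bound the run by $\tO(L)$ bit operations. This
includes the $O(N)$ promotions, whose eliminations cost $\sum_C\tO(L_C)$, and the
queues of ripe and untightened cuts. We stop any run that exceeds this bound and
report infeasibility. The optimal solutions are read from the final state by
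descending the tree; this last step is proved in \cref{app:proofs}.
\end{proof}

\section{Discussion and conclusion}
\label{sec:conclusion}

In lossy networks, a wider state makes the complete value function expensive, but
it does not change the exponent of an exact solve. Any fixed number of storages
can be dispatched exactly in time nearly proportional to the length of the data.
Degenerate instances, zero or negative prices and exponentially small water
values need no separate treatment. Rigidity does lead to speed, provided that it
is used at the optimum and not on the whole state space.

The result is asymptotic. The constants and the power of the logarithm grow
quickly with the width, the algorithm has not been implemented, and we claim no
advantage over a general solver on a year of data. The two-entry hypothesis is
needed only for the count in \cref{prop:rigid}, which is what remains to be
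replaced for tariffs on lossy arcs, ramps and scenario trees. We do not know
whether every linear program of bounded treewidth can be solved exactly in nearly
linear time.

\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{Proof of \cref{prop:rigid}.}
A vertex of $P_C$ is the image of a basic solution on the columns of $C$. Clear
denominators column by column. Cramer's rule and Hadamard's inequality then give
that solution a common denominator and numerators of $O(L_C)$ bits. Each member
of $\can(P_C)$ is determined by $O(k)$ vertices, which proves the first claim.

The second claim is clear for a leaf. Let $C$ be internal and let $p=q_C(x)$ with
$x$ feasible on $C$. The tangent cone of $P_C$ at $p$ consists of the vectors
$q_C(\delta)$, where $\delta\in X_C$ respects the signs imposed by the bounds
tight at $x$. The pair $(\delta,q_C(\delta))$ lies in the kernel of
\[
\begin{pmatrix}A_{\mathrm{int}}&0\\A_{\partial}&-I\end{pmatrix},
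\]
where the two blocks of rows are the rows defining $X_C$ and the boundary rows,
cost included. Every kernel vector is a sum of kernel vectors of minimal support
whose nonzero entries have its signs~\cite{Rockafellar}. These summands respect
the sign conditions.

Suppose that a summand uses $n$ columns, $s$ of them from $-I$, and that these
columns meet $r$ rows. Their rank is $n-1$, so $r\ge n-1$. Each of the $r$ rows
is met at least twice. Counting nonzero entries gives $2(n-1)\le2r\le2n-s$, so
$s\le2$. The tangent cone is therefore generated by its vectors with at most two
nonzero coordinates. Its intersection with a coordinate plane has at most three
generators, so it has at most $3k^2$ generators and at most $2^{3k^2}$ facets.
These correspond to the facets of $P_C$ through $p$. The affine hull contributes
at most $2k$ further inequalities.\hfill$\square$

\paragraph{Proof of \cref{lem:local}.}
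For a leaf, $R_C=P_C$ and $\theta_C\le\tau_C$. Let $C$ be internal and assume the
lemma for its children. The pair $(q_1,q_2)$ lies in $\ker E_C$ and violates
$H_1,H_2$ by at most $\theta_1=\theta_2$. That system is feasible because $R_C$ is
nonempty. By (B) and $\|\Pi_C\|\le\Lambda_C$, the state $q_C$ is within
$\Lambda_C^2\theta_1\le\tau_C$ of $R_C$. This is (i).

Now add the equation $\Pi_C(p_1,p_2)=p$. The system remains feasible, and
$(q_1,q_2)$ violates it by at most $\Lambda_C^2\tau_C$. By (B)
and~\eqref{eq:scales},
\[
\|p_j-q_j\|\le\Lambda_C^3\tau_C<\tau_j .
\]
Child $j$ is settled, so $p_j$ satisfies $\can(R_j)\setminus H_j$ as well as
$H_j$. Hence $p_j\in R_j\cap\mathcal B_j=P_j\cap\mathcal B_j$, which is (iii).
By~\eqref{eq:recursion}, $p\in P_C$. Since $P_C\subseteq R_C$, this gives
(ii).\hfill$\square$

\paragraph{Proof of \cref{lem:promote}.}
We use induction on the promotions. At a promotion every cut is at its target, so
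any witness $x$ is admissible. A member of $\can(R_D)\setminus H_D$ that is not
ripe has $s_i(x)\ge1/(2\zb_i)>2\tau_D$. Without the tolerance $\theta_D$, its
slack still exceeds $\tau_D$. A cluster with no ripe cut is therefore settled,
and by the choice of $C$, \cref{lem:local} applies to it.

The promoted cut has $s_i(x)\le8\tau_C$. The system consisting of $\can(R_C)$ with
this cut made an equality is feasible, and $q_C$ violates it by at most
$8\tau_C$. By (B) it has a solution in $\mathcal B_C$. By \cref{lem:local}(ii) that
solution lies in $P_C$, and by locality the cut belongs to $\can(P_C)$.

It remains to count. Let $j$ be any cut promoted at $C$, now or earlier. Let
$x',z',b'$ be the witness, multipliers and right-hand sides at its promotion.
Right-hand sides never increase, and all present slacks are positive. Summing
over the inequalities held at that time and using~\eqref{eq:centred},
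\[
z'_js_j(x)\le\sum_iz'_is_i(x)=\sum_iz'_ib_i\le\sum_iz'_ib'_i
=\sum_iz'_i\bigl(b'_i-a_i\cdot q_{C(i)}(x')\bigr)\le4m .
\]
As $z'_j\ge1/(8\tau_C)$, we get $s_j(x)\le32m\tau_C\le\Lambda_C\tau_C$. By
\cref{lem:local}(i) and (ii), $q_C$ is within $\tau_C$ of $P_C$. Consider
$\can(P_C)$ with \emph{all} promoted cuts made equalities. The state $q_C$
violates this system by at most $\Lambda_C\tau_C\le\Lambda_C^{-1}$, so it is
feasible by (A). \Cref{prop:rigid} gives $|H_C|\le\rho$.\hfill$\square$

\paragraph{Proof of \cref{lem:safe}.}
Cuts are valid for $P_C$ and stop $\theta_C$ short of their true position. Twins,
and the initial objective inequality, have slack at least $1$ at $x^\circ$.
Suppose that the objective inequality is tightened, and let $q$ be the cost of a
witness. No cut is ripe, so all clusters are settled. The lower end of $R_\rt$, if
finite, has not been promoted, since the algorithm would have stopped. It is thus
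at most $q-\tau_\rt$. By \cref{lem:local}(i), the upper end is at least
$q-\tau_\rt$. Hence $q-\tau_\rt\in R_\rt\cap\mathcal B_\rt\subseteq P_\rt$, and
$J\le q-\tau_\rt$. The tightening removes at most half of the slack at the
witness, so the new right-hand side exceeds
$q\ge J+\theta_\rt$.\hfill$\square$

\paragraph{The optimal solutions in \cref{thm:main}.}
Take the witness of \cref{prop:centre}(iii). By \cref{lem:promote}, all strict
descendants of the root are settled and $J\in P_\rt\cap\mathcal B_\rt$. Start from
$p_\rt=J$ and apply \cref{lem:local}(iii) down the tree, breaking ties
lexicographically. The values reached at the leaves respect their bounds, satisfy
every row of $A$ and cost $J$. They define $x^\star$. One coordinate needs one
path. Each step solves a linear program of constant size, whose solution is the
image of its right-hand side under a matrix of $O(L_C)$ bits. With common
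denominators, lengths add along the path, and they remain $\tO(L)$.

A cut $a\cdot q_C\le\beta$ promoted at an internal cluster supports the polyhedron
$R_C$ of that moment. Linear programming duality gives multipliers
$\lambda\ge0$ and $\pi$, of $O(L_C)$ bits, such that
\[
a^\top\Pi_C=\sum_{j\in H_1\cup H_2}\lambda_ja_j^\top+\pi^\top E_C,\qquad
\beta=\sum_j\lambda_j\beta_j ,
\]
where each $a_j$ acts on the state of its own child. Fix one such identity per
promoted cut, and substitute them downwards from $-q_\rt\le-J$. The rows of the
$E_C$ become rows of $A$, and the cuts of the leaves are the bounds. The result
is an optimal dual solution. Each of its coordinates is an entry of a product of
$O(h)$ matrices of constant size along one path. A sum over a set $S$ of leaves
is evaluated from the leaves upwards. At $C$ we use as common denominator the
product of those in its subtree, which has $O(hL_C)$ bits. Both computations
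cost $\tO(L)$.\hfill$\square$

\paragraph{Proof of \cref{cor:storage}.}
With $d$ storages and $n$ buses, let the bag of an hour contain its rows and the
storage rows of the next hour. This is a path decomposition of width less than
$n+2d$. By weak duality, $(\mu^-,-\mu^+)$ is a subgradient of $J$ in
$(\underline x,\overline x)$. A prescribed level is the common value of the two
bounds of one column, with marginal $\mu_e^--\mu_e^+$. A capacity is the upper
bound of a set $S$ of columns, with marginal
$-\sum_{e\in S}\mu_e^+$.\hfill$\square$

\section{The centring structure}
\label{app:centre}

This appendix proves \cref{prop:centre}. Fix $\eps=10^{-3}$ and
$\alpha=1/(100h)$.

\subsection{Messages and their norms}

Let $U_C=q_C(X_C)$. A \emph{message} at $C$ is a pair $\xi=(g,\gamma)$, where $g$
is a linear form on $U_C$ and $\gamma\in\R$. Messages $\xi_1,\xi_2$ at the
children \emph{merge} to $\xi$, written $\xi_1\oplus\xi_2=\xi$, if
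$\gamma=\gamma_1+\gamma_2$ and
\[
g_1(p_1)+g_2(p_2)=g\bigl(\Pi_C(p_1,p_2)\bigr)\quad\text{on }
(U_1\times U_2)\cap\ker E_C .
\]
Since $\Pi_C$ maps this space onto $U_C$, merging is a well-defined linear map on
a subspace of pairs. It is onto: extend $g$ to all boundary coordinates and
compose with $\Pi_C$.

The \emph{generators} at $C$ are $v_0=(0,\eps)$ and, for each inequality held at
$C$,
\[
v_i=(\zb_ia_i,\ 1-\zb_ib_i).
\]
The message $v_i$ records the effect of adding $\zb_i$ to the multiplier $z_i$.
Its first part is the change in the aggregated linear form, and its second is the
linearised gain in $\log z_i-b_iz_i$. Define recursively
\begin{equation}
\|\xi\|_C=\min\Bigl\{\|\xi_1\|_{C_1}+\|\xi_2\|_{C_2}+\sum_i|u_i|:\
\xi=\xi_1\oplus\xi_2+\sum_iu_iv_i\Bigr\},
\label{eq:norm}
\end{equation}
omitting the children $C_1,C_2$ at a leaf. The generators of a leaf span its
messages and merging is onto, so these are norms. We call the minimised quantity
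the \emph{mass} of $(\xi_1,\xi_2,u)$. Unfolded, $\|\xi\|_C$ is the least $\ell_1$
norm of coefficients on the generators of the subtree that produce $\xi$.

\begin{lemma}[Stability]
\label{lem:stable}
\emph{(a)} A tightening at $C$, or the multiplication of a weight at $C$ by
$\sigma\in[\frac12,2]$, changes the norms of $C$ and its ancestors by at most an
absolute constant factor, and changes no other norm.
\emph{(b)} The numbers $K_C=2^{O(L_C)}$ can be chosen so that an insertion at an
internal cluster changes no norm.
\end{lemma}

\begin{proof}
(a) Lowering $b_i$ by $\Delta$ replaces $v_i$ by $v_i+(\zb_i\Delta/\eps)v_0$, with
$\zb_i\Delta\le\frac14$. Reweighting replaces it by
$\sigma v_i+((1-\sigma)/\eps)v_0$. Each is a change of coefficients at $C$ with
bounded norm and bounded inverse. Now use the unfolded form of~\eqref{eq:norm}.

(b) Fix the $K_e$ of the leaves first. At the time of an insertion, each twin at a
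leaf has $1/\zb\le6K_e$. This is clear at the start. Later it follows
from~\eqref{eq:centred}, since the slacks of an inequality and its twin are
positive and sum to at most $3K_e$. Using this twin and $v_0$, the messages
$(1,0)$ and $(0,1)$ have norm $O(K_e)$ at the leaf. A form $g$ given by
coefficients on the boundary rows of $C$ splits through the maps $\Pi$ into forms
at the leaves, the one at $e$ being $g$ applied to column $e$. Hence
\begin{equation}
\|(g,\gamma)\|_C\le2^{O(L_C)}(\|g\|_1+|\gamma|).
\label{eq:upper}
\end{equation}
The new generators are $(a,-\beta)/K_C$ and $(-a,0)/K_C$. For a large enough
$K_C=2^{O(L_C)}$ they already have norm at most $1$, so adding them lowers no
minimum.
\end{proof}

\subsection{The procedure}

The structure stores multipliers $z_i$, equal to $\zb_i$ on insertion. An ascent
step enters at the root as a message and is passed down lazily. To record the
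part not yet passed down, let $Y_C(\xi_1,\xi_2,u,\xi)$ be the class of
\[
\Bigl(\xi_1,\ \xi_2,\ \xi-\sum_iu_iv_i\Bigr)
\]
modulo the graph of $\oplus$. At a leaf it is simply $\xi-\sum_iu_iv_i$. Each
cluster has a \emph{debt} $r_C$ in this quotient space, initially zero. A
\emph{repair} of $r$ is a triple with $r+Y_C(\xi_1,\xi_2,u,0)=0$. Repairs exist
because merging is onto. Let $|r|$ be their least mass. This is a norm, it obeys
\cref{lem:stable} for the same reasons, and
$|Y_C(0,0,0,\xi)|=\|\xi\|_C$.

A \emph{push} at $C$ chooses an approximate repair of $r_C$ and performs
\[
r_C\mathrel{+}=Y_C(\xi_1,\xi_2,u,0),\qquad z_i\mathrel{+}=u_i\zb_i\ \ (i\ne0),
\qquad r_{C_j}\mathrel{+}=Y_{C_j}(0,0,0,\xi_j).
\]
We say that it \emph{spends} $\sum_i|u_i|$ at $C$. \Cref{app:short} shows how to
push with mass at most $(1+\alpha)|r_C|+\eta$ and remaining debt at most $\eta$,
where $\eta$ is any prescribed inverse polynomial in $L$. Debts, and the number
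$\|(0,1)\|_\rt$, are evaluated with the same relative and additive errors.

Let $\zeta=\Theta(1/h)$ be a small power of two, fixed below. A \emph{sweep} goes
down the tree and pushes wherever the evaluated debt exceeds $\zeta$. It examines
only clusters that have just received a message. To \emph{clear} $C$ is to push at
every cluster from the root down to $C$ and then sweep. We clear $C$ before every
tightening or reweighting at $C$. \textsc{Centre} repeats the following two steps.
\begin{enumerate}
\item While some $z_i/\zb_i$ is outside $[1-\eps,1+\eps]$, clear $C(i)$ and set
$\zb_i\gets z_i$.
\item If the evaluated $\|(0,1)\|_\rt$ is at least $10$, return. Otherwise
\emph{inject}: add $Y_\rt(0,0,0,(0,\zeta/10))$ to the debt of the root, and sweep.
\end{enumerate}

\subsection{Counting the steps}

Take $\eta$ so small that all additive errors of the run together are less than
$\zeta/10$. This includes the effect of a change of generator on the debts: it
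multiplies only debts that have just been cleared, and only by a constant. We
omit these errors from the individual estimates.

Call a state \emph{quiet} if all debts are at most $2\zeta$ and all $z_i/\zb_i$
lie in $[1-\eps,1+\eps]$. Injections and tightenings start only from quiet
states. For a cluster $C$ let
\[
\Psi_C=\sum_D(1+\alpha)^{1+\operatorname{dist}(D,C)}|r_D|,
\]
the sum running over $C$ and its ancestors. A push at $C$ lowers $\Psi_C$ by at
least what it spends, and no other push raises it. In a quiet state
$\Psi_C=O(h\zeta)$, and an injection adds at most $2\zeta$. Choose $\zeta$ so that,
between consecutive quiet states, $\Psi_C$ plus the amount spent at $C$ stays
below $\eps/2$. Then at all times
\begin{equation}
|r_C|\le\eps/2,\qquad|u_i|\le\eps/2,\qquad|z_i/\zb_i-1|\le2\eps .
\label{eq:small}
\end{equation}

Suppose that $n$ injections have occurred. Each adds a debt of at most about
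$(1+\alpha)\zeta$, and passing one level multiplies mass by at most $1+\alpha$.
The total debt pushed at any one depth is thus at most $2\zeta(n+1)$, and so is
the total amount spent in the tree. A push in a sweep handles a debt of at least
$\zeta/2$. Each reweighting requires that $\eps$ has been spent on its inequality
since the previous one. Hence there are $O(h(n+1))$ pushes in sweeps and $O(n+1)$
reweightings.

For the analysis, stop at any moment and pay off all debts by exact minimal
repairs, from the root downwards. The estimates above cover these extra pushes.
All debts are then zero. At each cluster, the sum of the messages received
therefore equals the merge of the sums sent to the children plus the sum of all
terms $u_iv_i$ used there, each $v_i$ being taken at the time of its use. The root
has received $(0,n\zeta/10)$. The initial multipliers of an inequality and its
twin cancel, so the two components give
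\begin{equation}
\sum_iz_i\,a_i\cdot q_{C(i)}\equiv0\ \text{ on }\ker A,\qquad
\sum_{\text{pushes}}\Bigl(\eps u_0+\sum_{i\ne0}u_i(1-\zb_ib_i)\Bigr)
=\frac{n\zeta}{10}.
\label{eq:balance}
\end{equation}
Together with~\eqref{eq:small}, this provides the multipliers
in~\eqref{eq:centred}.

Now follow
\[
\Phi=\sum_i\bigl(\log(K_{C(i)}z_i)-b_iz_i\bigr).
\]
A term is at least $-2$ on insertion. No tightening lowers $\Phi$, and a full one
raises it by at least $1/10$. By~\eqref{eq:small} and $\log(1+t)\ge t-t^2$ for
small $t$, adding $u_i\zb_i$ to $z_i$ changes $\Phi$ by at least
$u_i(1-\zb_ib_i)-4\eps|u_i|$. After $f$ full tightenings and the payment of all
debts,
\[
\Phi\ge\frac{n\zeta}{10}-8\eps\zeta(n+1)+\frac f{10}-2m .
\]
If $x^\circ$ exists, \eqref{eq:balance} gives
$\sum_ib_iz_i=\sum_iz_is_i(x^\circ)\ge\sum_iz_i\theta_{C(i)}$. Therefore
\[
\Phi\le\sum_i\log\bigl(K_{C(i)}/\theta_{C(i)}\bigr)=O(h^2L)
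\]
by~\eqref{eq:scales}. It follows that $f=O(h^2L)$ and $n=O(h^3L)$. Each inequality
has at most one tightening that is not full. Including the clearings, the run has
$\tO(L)$ pushes and changes of generator.

\subsection{The witness}

For $q\in U_C$, let $\nu_C(q)$ be the dual norm of the functional
$(g,\gamma)\mapsto\gamma+g(q)$. When \textsc{Centre} returns,
$\|(0,1)\|_\rt\ge9$. By the Hahn--Banach theorem, some $q_\rt\in U_\rt$ has
$\nu_\rt(q_\rt)\le1/9$.

Given $q_C$, compose its functional with $\oplus$. By~\eqref{eq:norm}, the result
has norm at most $\nu_C(q_C)$ with respect to $\|\xi_1\|_{C_1}+\|\xi_2\|_{C_2}$.
Extend it to all pairs without increasing the norm. The message $(0,1)$ at either
child merges with $0$ to $(0,1)$, so the extension is given by two states
$q_1,q_2$ with $\nu_{C_j}(q_j)\le\nu_C(q_C)$. A row of $E_C$, viewed as a pair of
forms, merges to zero, and a row of $\Pi_C$ merges to the corresponding
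coordinate. Hence $E_C(q_1,q_2)=0$ and $\Pi_C(q_1,q_2)=q_C$.

Continuing to the leaves gives $x\in\ker A$ with these states. Since
$\|v_i\|_{C(i)}\le1$, evaluating the functional at $v_i$ gives
\[
|1-\zb_is_i(x)|\le\nu_{C(i)}(q_{C(i)}).
\]
This proves (i). The right-hand side stays below $1/2$ even if each level loses a
factor $1+\alpha$, a margin we use for (iii).

\subsection{Short arithmetic}
\label{app:short}

It remains to perform each step in amortised polylogarithmic time. Let $\ell$ be
a large multiple of $\log L$. A rational number is \emph{short} if it has
$O(\ell)$ bits.

\begin{lemma}[Leading digits of an online product]
\label{lem:online}
Let $Z_0$ be a rational matrix of constant size with $B$ bits. Let
$Z_t=S_tZ_{t-1}V_t$, where $S_t,V_t$ have short entries and arrive one step at a
time, and suppose that $\|Z_t\|=O(1)$ throughout. Each $Z_t$, for $t\le n$, can be
output within $2^{-\ell}$ before the next factors arrive, in
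$(B+n\ell)\log^{O(1)}(B+n\ell)$ bit operations in all.
\end{lemma}

\begin{proof}
Choose a constant $c\ge1$ so that any product of $j$ factors has norm at most
$2^{c\ell j}$. Keep the exact products of the left factors, and of the right
factors, over all completed dyadic intervals of steps. Let $j$ be the largest
power of two dividing $t$. We compute $Z_t$ within $2^{-3c\ell j}$. The index
$t-j$ is zero or divisible by $2j$, so $Z_{t-j}$ is available within
$2^{-6c\ell j}$. Read it to that precision only, and multiply by the two products
over $(t-j,t]$. The resulting error is $O(2^{-4c\ell j})$, which suffices. The cost
is nearly linear in $\ell j$, and each value of $j$ occurs at most $n/j$ times.
The matrix $Z_0$ is expanded only $O(\log n)$ times.
\end{proof}

\paragraph{What a cluster stores.}
A \emph{frame} is a basis of the messages at $C$ in which $\|\cdot\|_C$ is within
a constant factor of the maximum norm. A \emph{table} is a symmetric set of
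points, on a grid of mesh $\Theta(h^{-2})$ in that frame, whose convex hull
approximates the unit ball within a factor $1+\alpha/4$. It has $h^{O(k)}$ points.
Each cluster keeps a table and the matrix $Z_C=[\,Y_C\mid r_C\,]$. Its columns are
expressed in the frames of $C$ and its children. Its rows are expressed in a
basis for which the singular values of $Y_C$ lie between two positive constants.
This matrix is defined exactly but is read only through \cref{lem:online}. A frame
is stored as an initial basis and a list of changes. Multipliers and weights are
floating-point numbers with $\ell$-bit mantissas.

\paragraph{Computing a repair.}
The columns of $Y_C$ for $(\xi_1,\xi_2,u)$ alone have a right inverse of bounded
norm. Indeed, any $r$ equals $Y_C(\xi_1,\xi_2,u,\xi)$ for an argument of size
$O(\|r\|_\infty)$. By~\eqref{eq:norm}, the component $\xi$ can be removed by
subtracting a kernel vector of size $O(\|\xi\|_C)$. Thus $|r|$ is within a constant
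factor of $\|r\|_\infty$, and $Z_C$ is bounded by~\eqref{eq:small}.

Replace $Z_C$ by its leading $\ell$ digits, and the children's norms by their
tables. Finding a minimal repair becomes a linear program of polylogarithmic size
with short data. The tables cost a factor $(1+\alpha/4)^2\le1+\alpha$. By the
bounded right inverse, truncation changes the optimum by $O(2^{-\ell})$ and leaves
a true debt of $O(2^{-\ell})$. Round $\xi_1,\xi_2,u_0$ to $\ell$ digits, and round
the other $u_i$ so that the $z_i$ remain floating-point numbers. This adds an
error of the same order. No error is discarded: the debt is updated exactly, by a
right multiplication of $Z_C$ with a short matrix. The same holds for the debts
of the children. Since $(0,1)=v_0/\eps$, injections and the evaluation of
$\|(0,1)\|_\rt$ only involve a column of $Y_\rt$. This provides the pushes and
evaluations used above.

\paragraph{Changing a generator.}
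By the proof of \cref{lem:stable}(a), a reweighting or a full tightening
multiplies $Z_C$ on the right by a short matrix with bounded norm and inverse. We
then visit $C$ and its ancestors from the bottom upwards. At each of them the norm
has changed by a bounded factor, so the old frame is still good enough for the
computation just described.

Apply that computation to $Y(0,0,0,\xi)$ for each grid point $\xi$ in a cube of
constant size, and keep the points of computed norm at most $1$. The error factor
of this table is that of the children's tables times $1+O(\text{mesh})$. For a
small enough mesh of order $h^{-2}$, it stays below $1+\alpha/4$ at every height.

Take as the new frame a basis of table points with largest absolute determinant.
By Cramer's rule all table points have coordinates at most $1$ in it, so the frame
constants do not depend on the history. Apply this change to the matrices of the
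cluster and of its parent. Normalise the rows by the inverse of a square submatrix
of the truncated $Y$ with largest absolute determinant. This likewise resets the
bounds on the singular values. Finally recompute the table in the new frame. Every
factor used is short, with bounded norm and inverse. A change of generator thus
costs polylogarithmic work and $O(h)$ factors.

\paragraph{Long operations.}
The spaces $U_C$ are computed from the leaves upwards in reduced echelon form,
with $O(L_C)$ bits. At the start, $\|\cdot\|_C$ is within $2^{O(L_C)}$ of the
coordinate norm. The upper bound is~\eqref{eq:upper}. For the lower bound, the
generators at the leaves are initially bounded, and each basis vector of $U_C$ has
a preimage in $X_C$ of size $2^{O(L_C)}$. Compute from the children's frames and
tables, in exact arithmetic, the polylogarithmically many vertices of the
approximate unit ball. Choose a basis of largest determinant among them and round
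it to $O(L_C)$ bits, as the two bounds allow. This initialises $C$ in $\tO(L_C)$
bit operations.

Let $t_C$ be the number of short factors applied at $C$ during the run, so that
$\sum_Ct_C=\tO(L)$. An insertion, or a tightening that is not full, may involve
long numbers. Each cluster has $O(1)$ such events. At each one, multiply out $Z_C$
and the frame exactly by balanced product trees, make the change, and restart
\cref{lem:online}. This costs $\tO(\log(1/\theta_C)+t_C)$. The columns added by an
insertion are bounded, and no table changes, by \cref{lem:stable}(b). A tightening
is followed by the upward visit above. By~\eqref{eq:scales}, the long operations
cost $\tO(L)$ in total.

Finally, store the distance from $b_i$ to its target by its runs of equal binary
digits, in a search tree. Comparing it with a power of two, or subtracting one,
then takes $O(1)$ tree operations. This completes the proof of (ii).

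\paragraph{Reading the witness.}
To compute $q_C(x)$, multiply out the frames along the path from the root to $C$,
and those of the siblings. At the root minimise $\nu_\rt$. At each later step,
below a cluster $D$, minimise $\max_j\nu_{D_j}(q_j)$ subject to $q_j\in U_{D_j}$,
$E_D(q_1,q_2)=0$ and $\Pi_D(q_1,q_2)=q_D$. Use the tables in place of the norms and
break ties lexicographically, so that all queries describe the same $x$. Each
level loses a factor of at most $1+\alpha$, so $x$ is a witness. Each program has
$O(1)$ variables, polylogarithmically many constraints and a matrix of $\tO(L)$
bits, and $q_D$ enters only its right-hand side. Lengths therefore add along the
path, and the cost is $\tO(L)$. This proves (iii).\hfill$\square$

\end{document}
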